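\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Subspace Learning From Bits:\\ The Minimax Rate for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sensing scheme of Chi and Fu, each of $m$ sensors compares the energy of a data stream along two complex Gaussian directions and reports one bit, which is flipped with probability $p<1/2$. Their spectral estimator recovers the principal subspace of an $n\times n$ covariance matrix of rank $r$, with an error bound that decays as $m^{-1/2}$ and can be exponential in the condition number. We determine the optimal error for this scheme. If the nonzero eigenvalues are normalized so that $\sum_k\lambda_k^2=1$, and $r\le n/2$, then the minimax squared subspace error is
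\[
\sum_{k=1}^r\min\Big\{1,\ \frac{n^2r}{(1-2p)^4m^2\lambda_k^2}\Big\}
\]
up to absolute constants, for all $m$, all $p$ and all spectra. It is attained by a one-pass, polynomial-time algorithm that knows neither $p$ nor the spectrum. For well-conditioned matrices, the number of bits needed for accuracy $\varepsilon$ falls from order $nr^3\log n/\varepsilon^2$ to order $nr^{3/2}/\varepsilon$, and no estimator can use fewer. The algorithm also recovers the covariance matrix up to scale at the optimal rate.
\end{abstract}

\section{Introduction}
A network of cheap sensors often has to learn the dominant directions of a high-dimensional data stream while communicating very little. Chi and Fu \cite{chifu} showed that one bit per sensor is enough. Each sensor reports which of two random directions carries more energy, and a fusion center takes the top eigenvectors of a signed average of the sensing matrices. Suppose the covariance matrix $\Sigma\in\C^{n\times n}$ has rank $r$ and condition number $\kappa$, and each of the $m$ bits is flipped with probability $p$. Their main result \cite[Theorem 2]{chifu} bounds the Frobenius error of the estimated subspace, with probability $1-\delta$, by
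\begin{equation}\label{eq:old}
\frac{\min\{(1+\kappa)^{r-1},\,9e^{\kappa}r\}}{1-2p}\sqrt{\frac{Cnr}{m}\log\frac{2n}{\delta}} .
\end{equation}
This bound leaves three questions open.
\begin{itemize}
\item \textbf{Accuracy:} Can an efficient estimator beat the rate $m^{-1/2}$, even when a constant fraction of the bits is wrong?
\item \textbf{Rank and spectrum:} For bounded $\kappa$, \eqref{eq:old} asks for $nr^3\log n$ bits, while the subspace has about $nr$ parameters. What is the true dependence on $r$ and on the eigenvalues?
\item \textbf{Covariance recovery:} The signed average distorts the eigenvalues of $\Sigma$, and \cite{chifu} leaves unresolved how to recover $\Sigma$ itself. Can this be done, up to scale?
\end{itemize}

\subsection{Contributions of this paper}
We answer all three questions without changing the sensors. Write $\gamma=1-2p$ and normalize $\|\Sigma\|_\F=1$.

Our estimator recomputes the signed average on batches of growing size. Each time, it uses the previous estimate of $\Sigma$ to cancel most of the variance. Theorem~\ref{thm:upper} shows that, for all $k$ simultaneously, the $k$th eigenvector of $\Sigma$ lies within $Cn\sqrt r/(\gamma^2m\lambda_k)$ of the estimated subspace. In particular, \eqref{eq:old} is replaced by
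\begin{equation}\label{eq:new}
\frac{C\kappa\, r^{3/2}\,(n+\log(1/\delta))}{(1-2p)^2\,m}.
\end{equation}
The same algorithm estimates $\Sigma$ with Frobenius error $Cnr/(\gamma^2m)$.

Theorem~\ref{thm:lower} gives a matching lower bound for each spectrum separately, including the noiseless case $p=0$. It shows that the uncertainty in the strong eigenvectors acts as noise when a weak eigenvector is estimated, and that this costs exactly a factor of order $\sqrt r$.

\subsection{Related work}
We know of no earlier improvement of \eqref{eq:old} for this sampling scheme at general rank. For rank one, Mroueh and Rosasco \cite{mroueh} obtained the rate $\sqrt{n\log n/m}$, and Domel-White and Bodmann \cite{domel} obtained the same rate from comparisons of complementary subspaces. One-bit recovery of low-rank matrices from unstructured Gaussian measurements was studied in \cite{planvershynin,foucart}.

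The rate $1/m$ is known, up to logarithms, in other one-bit models. For sparse vectors it was identified in \cite{jacques}, and binary iterative hard thresholding (BIHT) was shown to attain it in \cite{friedlander,matsumoto}. The closest results to ours are due to Chen and Yuan. In \cite{chenpr} they reach the error $O((n/m)\log^2(m/n))$ in polynomial time for phase retrieval from thresholded magnitudes, which is a rank-one problem. In \cite{chenpgd} they reach the Frobenius error $\widetilde O(nr/m)$ for low-rank matrices under Gaussian or dithered sub-Gaussian designs. Their guarantees are uniform over all signals, whereas ours, like \eqref{eq:old}, concern a fixed signal. However, they do not cover the rank-two sensing matrices used here, and they do not give the rate $1/m$ under a constant flipping probability. Moreover, even an optimal Frobenius bound can lose a factor $\sqrt r$ in the subspace error (Section~\ref{sec:lower}).

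Our algorithm builds on several known ideas. The correction term in its update is a weighted form of the BIHT gradient. Restricting it to a band around the current decision boundary is the localization technique of halfspace learning \cite{balcan,awasthi,zhangli}. Inverting the signed average is an instance of the Chow parameters problem \cite{de}. The new step is a relative bound on the bias (Lemma~\ref{lem:bias}), which treats each eigenvector at its own scale.

Lower bounds of order dimension$/m$ for the total error are classical \cite{long,jacques}, but they do not say how the error is shared among directions. To determine this we combine a comparison with the erasure channel \cite{polyanskiy}, the log-Sobolev bound on mutual information \cite{aras}, the projection of a score off nuisance directions \cite[Ch.~25]{vaart}, and a leave-one-out analysis in the spirit of \cite{elkaroui}.

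\subsection{Organization of this paper and notations}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} gives the estimator, its guarantee and the lower bound, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\langle A,B\rangle=\mathrm{Re}\Tr(B^HA)$. PSD means positive semidefinite. For Hermitian $A$, the matrix $[A]_r$ keeps the positive parts of the $r$ largest eigenvalues and sets the others to zero. It is a nearest PSD matrix of rank at most $r$. We put $\clip_\tau(s)=\max\{-1,\min\{1,s/\tau\}\}$ and denote mutual information by $\MI$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{One-Bit Sampling Model}\label{sec:model}
Let $\Sigma=\sum_{k=1}^r\lambda_ku_ku_k^H$, where $\lambda_1\ge\dots\ge\lambda_r>0$ and $U=[u_1,\dots,u_r]$ has orthonormal columns. Sensor $i$ holds independent vectors $a_i,b_i\sim\mathcal{CN}(0,I_n)$, which the fusion center knows. With $W_i=a_ia_i^H-b_ib_i^H$, the fusion center receives
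\begin{equation}\label{eq:model}
z_i=\epsilon_iy_i,\qquad y_i=\sign\langle W_i,\Sigma\rangle,\qquad i=1,\dots,m.
\end{equation}
The $\epsilon_i$ are i.i.d.\ signs, independent of the sketching vectors, and equal $-1$ with probability $p\in[0,1/2)$. This is the setting of \cite[Theorem 2]{chifu}. In particular, the sensors are assumed to have averaged enough data for their comparisons to be those of $\Sigma$. We write
\[
\gamma=1-2p,\qquad M=\gamma^2m .
\]
The bits do not depend on the scale of $\Sigma$. As in \cite{chifu}, the error of an orthonormal $\widehat U\in\C^{n\times r}$ is
\[
\dist(\widehat U,U)=\min_{Q\text{ unitary}}\|\widehat U-UQ\|_\F .
\]
Below, $(a,b,W)$ is a generic copy of $(a_i,b_i,W_i)$, and $s_X=\langle W,X\rangle$ for Hermitian $X$. Note that $\E s_X^2=2\|X\|_\F^2$.

\section{Principal Subspace Estimator and Performance Guarantees}\label{sec:main}
We first compute the mean of the signed average and show that it can be inverted stably. We then describe the estimator, bound its error, and show that the bound is optimal.

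\subsection{The surrogate matrix and its inverse}
For Hermitian $X\neq0$ define
\[
J(X)=\E[\sign(s_X)W],\qquad \cN(X)=\E|s_X| .
\]
The function $\cN$ is a unitarily invariant norm with gradient $J$. The surrogate matrix $m^{-1}\sum_iz_iW_i$ of \cite{chifu} has mean $\gamma J(\Sigma)$. Our first lemma, proved in Appendix~\ref{app:J}, shows that $J$ changes each eigenvalue by at most a factor of two.

\begin{lemma}\label{lem:J}
Let $X=\sum_{k=1}^nx_kv_kv_k^H$ be an eigendecomposition with $\|X\|_\F=1$. Then $J(X)=\sum_k\mu_kx_kv_kv_k^H$, where
\[
\mu_k=\frac4\pi\int_0^\infty\frac1{1+t^2x_k^2}\prod_{j=1}^n\frac1{1+t^2x_j^2}\,dt\ \in\ \Big[\frac12,\,2\Big].
\]
In particular, $\frac12\|Xv\|\le\|J(X)v\|\le2\|Xv\|$ for every vector $v$.
\end{lemma}

For PSD $Y\ne0$, let $\cR(Y)$ be a solution of the convex program
\begin{equation}\label{eq:program}
\max_X\ \langle Y,X\rangle\quad\text{s.t.}\quad\cN(X)\le1,
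\end{equation}
rescaled to unit Frobenius norm. Let $\cR(0)$ be a fixed rank-one projection. The next lemma, proved in Appendix~\ref{app:inverse}, says that $\cR$ is a stable inverse of $J$.

\begin{lemma}\label{lem:inverse}
Let $\Sigma$ and $Y$ be PSD with $\|\Sigma\|_\F=1$. Then $X=\cR(Y)$ is PSD and
\[
\|X-\Sigma\|_\F\le C\|Y-J(\Sigma)\|_\F .
\]
If $\|Y-J(\Sigma)\|_\F\le1/4$, then also $\|Xv\|\le4\|Yv\|$ for every $v$.
\end{lemma}

\subsection{The refined spectral estimator}
Suppose $X$ is close to $\Sigma$. Then $s_X$ and $s_\Sigma$ rarely have different signs unless $|s_X|$ is small. We can therefore compute $J(X)$ exactly and use the data only to estimate $J(\Sigma)-J(X)$, from the sensors with small $|s_X|$. For a fresh batch $\mathcal B$ of sensors, a bandwidth $\tau$ and an estimate $\hat\gamma$ of $\gamma$, put
\begin{equation}\label{eq:update}
\widehat J=J(X)+\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\phi_\tau(\langle W_i,X\rangle)\Big(\frac{z_i}{\hat\gamma}-\sign\langle W_i,X\rangle\Big)W_i,
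\qquad \phi_\tau(s)=\Big(1-\frac{|s|}\tau\Big)_+ .
\end{equation}
Algorithm~\ref{alg} repeats this step with shrinking bandwidths. In it, $K$ is a sufficiently large absolute constant.

\begin{algorithm}[h]
\caption{Refined Spectral Estimator}\label{alg}
\textbf{Input:} $(a_i,b_i,z_i)_{i\le m}$ with $m\ge4$, the rank $r$, and $\delta\in(0,1)$. Put $d=n+\log(3/\delta)$.
\begin{algorithmic}[1]
\STATE Let $\widehat J$ be the average of $z_iW_i$ over the first $\lfloor m/4\rfloor$ sensors, and set $X=\cR([\widehat J]_r)$.
\STATE Let $\hat\gamma$ be the average of $z_i\sign\langle W_i,X\rangle$ over the next $\lfloor m/4\rfloor$ sensors.
\IF{$\hat\gamma\ge2K^3\sqrt{rd/m}$}
\STATE Put $\varepsilon_j=4^jK^3rd/(\hat\gamma^2m)$, and let $L$ be the least integer with $\varepsilon_L\ge1$.
\FOR{$j=L,L-1,\dots,1$}
\STATE Compute $\widehat J$ by \eqref{eq:update} from the next $N_j=\lfloor2^{-j-1}m\rfloor$ sensors, with $\tau=K\varepsilon_j$.
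\STATE Set $X=\cR([\widehat J]_r)$.
\ENDFOR
\ENDIF
\end{algorithmic}
\textbf{Output:} $\widehat\Sigma=X$ and the top $r$ eigenvectors $\widehat U$ of $\widehat J$.
\end{algorithm}

\textbf{Remark:} The algorithm reads each bit once. Apart from forming the averages, it performs $O(\log m)$ eigendecompositions and solves \eqref{eq:program} as many times. The solution of \eqref{eq:program} has the same range and eigenvectors as $Y$, so the program has at most $r$ real unknowns. Its constraint and the gradient of the constraint are one-dimensional integrals, by \eqref{eq:N} and Lemma~\ref{lem:J}. Each step can thus be carried out to any inverse-polynomial accuracy in polynomial time. We analyze exact arithmetic. Errors of size $m^{-2}$ in $X$ and $J(X)$ fit within the slack of the proof, because $\varepsilon_j/\sqrt r\ge K^3/m$.

\subsection{Sample complexity of the refined estimator}
The analysis treats the mean and the fluctuation of \eqref{eq:update} separately. The following lemma, proved in Appendix~\ref{app:bias}, controls the mean.

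\begin{lemma}\label{lem:bias}
Let $X$ and $\hat\gamma$ be fixed, with $\|X\|_\F=\|\Sigma\|_\F=1$, $\|X-\Sigma\|_\F\le\varepsilon$ and $|\gamma/\hat\gamma-1|\le K^{-2}$, where $K\ge1$. For $\tau=K\varepsilon$, the bias $B=\E\widehat J-J(\Sigma)$ of \eqref{eq:update} satisfies
\[
\|B\|_\F\le\frac{C\varepsilon}K,\qquad\|Bv\|\le\frac CK\big(\|Xv\|+\|\Sigma v\|\big)\quad\text{for every }v .
\]
\end{lemma}

By the second bound, the bias can be large only in directions where $X$ or $\Sigma$ is large. It therefore cannot hide a weak eigenvector. The fluctuation shrinks with the bandwidth, as the next lemma shows (see Appendix~\ref{app:conc}).

\begin{lemma}\label{lem:conc}
Let $\|X\|_\F=1$ and $\tau\in(0,\infty]$. Let $(\psi_i,W_i)_{i\le N}$ be i.i.d., with $\psi_i$ real and $|\psi_i|\le\one\{|\langle W_i,X\rangle|\le\tau\}$. For $d\ge n$, with probability at least $1-e^{-d}$,
\[
\Big\|\frac1N\sum_{i=1}^N\psi_iW_i-\E[\psi_1W_1]\Big\|\le C\Big(\sqrt{\frac{\min\{\tau,1\}\,d}N}+\frac dN\Big).
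\]
\end{lemma}

An induction over the rounds, given in Appendix~\ref{app:upper}, yields the main theorem.

\begin{theorem}\label{thm:upper}
Let $\Sigma$ be PSD of rank $r$ with $\|\Sigma\|_\F=1$. Let $0\le p<1/2$, $m\ge4$ and $0<\delta<1$, and put
\[
\eta_\delta=\frac{\sqrt r\,(n+\log(3/\delta))}{(1-2p)^2m}.
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main1}
\|(I-\widehat U\widehat U^H)\Sigma\|\le C\eta_\delta,\qquad\|\widehat\Sigma-\Sigma\|_\F\le C\sqrt r\,\eta_\delta,
\end{equation}
and
\begin{equation}\label{eq:main2}
\dist^2(\widehat U,U)\le C\sum_{k=1}^r\min\Big\{1,\frac{\eta_\delta^2}{\lambda_k^2}\Big\}.
\end{equation}
\end{theorem}

Since $\lambda_k\ge1/(\kappa\sqrt r)$, the bound \eqref{eq:main2} implies \eqref{eq:new}.

\subsection{A matching lower bound}\label{sec:lower}
Fix $\lambda_1\ge\dots\ge\lambda_r>0$ with $\sum_k\lambda_k^2=1$. Let $\mathcal S(\lambda)$ be the set of PSD matrices of rank $r$ whose $k$th eigenvalue lies in $[\lambda_k,2\lambda_k]$ for each $k\le r$. After normalization, every member has spectrum within a factor two of $\lambda$, so \eqref{eq:main2} holds throughout $\mathcal S(\lambda)$.

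\begin{theorem}\label{thm:lower}
Let $n\ge2r$, $m\ge1$ and $0\le p<1/2$, and put $\eta=n\sqrt r/((1-2p)^2m)$. For every estimator $\widehat U$ based on $(a_i,b_i,z_i)_{i\le m}$, even one that knows $p$ and $\lambda$, there is a $\Sigma\in\mathcal S(\lambda)$ for which
\[
\dist^2(\widehat U,U)\ge c\sum_{k=1}^r\min\Big\{1,\frac{\eta^2}{\lambda_k^2}\Big\}
\]
with probability at least $3/4$.
\end{theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:fisher}. For $n\ge 2r$ and $\varepsilon$ below an absolute constant, the two theorems show that the number of bits necessary and sufficient to have $\dist(\widehat U,U)\le\varepsilon$ with probability $1/2$ is
\[
m\asymp\frac{n\sqrt r\,\|\Sigma\|_\F\|\Sigma^\dagger\|_\F}{(1-2p)^2\,\varepsilon},
\]
where $\Sigma^\dagger$ is the pseudoinverse. For bounded $\kappa$ this is $nr^{3/2}/(\gamma^2\varepsilon)$. Theorem~\ref{thm:lower} for a flat spectrum, combined with the Davis--Kahan theorem, also shows that the covariance error $\min\{1,nr/M\}$ is optimal over matrices of rank $r$.

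\textbf{Remark:} Suppose $\lambda_1=\dots=\lambda_{r-1}$ and $\lambda_r\le1/r$, and let $m$ be large. The optimal Frobenius bound and the Davis--Kahan theorem give the subspace error $nr/(M\lambda_r)$. Counting only the parameters of $u_r$ would suggest $n/(M\lambda_r)$. The true rate is their geometric mean, $n\sqrt r/(M\lambda_r)$. This is why both proofs have to follow individual eigenvectors.

\section{Conclusions}\label{sec:concl}
We have determined, up to absolute constants, how well a principal subspace can be learned from randomly flipped energy comparisons, and we have given an efficient estimator that attains this limit. The constants were not optimized. It remains open to find the optimal rates when each sensor sees only a few data samples, when $\Sigma$ is only approximately of low rank, and when $\Sigma$ is Toeplitz.

\appendices

\section{Supporting Lemmas}
We freely use the Gaussian Poincar\'e inequality and the inequalities of Hoeffding and Bernstein \cite{blm}, as well as standard bounds on nets and on norms of Gaussian matrices \cite{vershynin}. A \emph{polynomial} always means a real polynomial in the real and imaginary parts of $(a,b)$, of degree bounded by an absolute constant.

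\begin{lemma}[Gaussian polynomials, {\cite[Ch.~5]{janson}}]\label{lem:poly}
For a polynomial $P$ and a fixed $q\ge1$, the $L^q$ norms of $P$ and of $\|\nabla P\|$ are at most $C_q\E|P|$. In particular, $\E[PP']\le C\,\E P\,\E P'$ for nonnegative polynomials $P,P'$.
\end{lemma}
The statement for $\nabla P$ follows from the one for $P$, because the Hermite expansion gives $\E\|\nabla P\|^2\le\deg(P)\,\E P^2$.

\begin{lemma}[{\cite[Theorem 5.14]{lovasz}}]\label{lem:lc}
An isotropic log-concave density on $\R$ or $\R^2$ is at least $c$ on the centered ball of radius $1/9$.
\end{lemma}

The next lemma says that restricting $s_X$ to a thin band does not inflate moments. Its proof is the usual integration by parts for densities \cite[Sec.~2.1]{nualart}.

\begin{lemma}\label{lem:dec}
Let $X,A$ be Hermitian with $\|X\|_\F\ge1\ge\|A\|_\F$. Let $g\ge0$ be bounded and integrable on $\R$, and let $P\ge0$ be a polynomial. Then
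\begin{equation}\label{eq:dec}
\E\big[g(s_X)\,e^{|s_A|/16}P\big]\le C\,\E P\int g .
\end{equation}
Consequently, if $\|\Delta\|_\F\le\varepsilon$, then
\begin{equation}\label{eq:dis}
\E\big[\one\{|s_X|\le|s_\Delta|\}\,|s_X|^jP\big]\le C\varepsilon^{j+1}\E P,\qquad j=0,1 .
\end{equation}
\end{lemma}
\begin{proof}
By scaling we may assume $\|X\|_\F=1$. Since $e^{|t|}\le e^t+e^{-t}$, it suffices to bound $\E[g(s_X)R]$ for $R=e^{s_A/16}P$. We have $\E e^{s_A/2}=\det(I-A^2/4)^{-1}\le4/3$. By H\"older's inequality and Lemma~\ref{lem:poly}, the $L^4$ norms of $R$ and $\|\nabla R\|$ are at most $C\E P$.

Write $s=s_X=\frac12x^TSx$, with $x$ standard Gaussian in $\R^{4n}$. Each eigenvalue of $X$ appears in $S$ twice with each sign. Hence $\Tr S=0$, $\|S\|\le1$, and $\|Sx\|^2$ is a convex combination of $\chi^2_4$ variables. Jensen's inequality gives $\E\|Sx\|^{-3}\le\E(\chi_4^2)^{-3/2}<\infty$. For $\iota>0$, the vector field $V=Sx/(\|Sx\|^2+\iota)$ satisfies $\|V\|\le\|Sx\|^{-1}$ and
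\[
|x\cdot V-\operatorname{div}V|=\Big|\frac{2s}{\|Sx\|^2+\iota}+\frac{2x^TS^3x}{(\|Sx\|^2+\iota)^2}\Big|\le\frac{2(|s|+1)}{\|Sx\|^2}.
\]
Both upper bounds have $L^{4/3}$ norm at most $C$. With $G(t)=\int_{-\infty}^tg$, Gaussian integration by parts gives
\[
\E\Big[g(s)R\,\frac{\|Sx\|^2}{\|Sx\|^2+\iota}\Big]
=\E\big[G(s)\big(R\,(x\cdot V-\operatorname{div}V)-V\cdot\nabla R\big)\big]\le C\,\E P\int g .
\]
Letting $\iota\to0$ proves \eqref{eq:dec}. For \eqref{eq:dis}, bound the indicator by $e^{(|s_\Delta|-|s_X|)/(16\varepsilon)}$ and take $A=\Delta/\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $J$ be PSD of rank at most $r$, and let $\widehat J=J+B+E$ with $B,E$ Hermitian.
\begin{enumerate}
\item[(a)] $\|[\widehat J]_r-J\|_\F\le2\|B\|_\F+2\sqrt{2r}\,\|E\|$.
\item[(b)] If $\|(\widehat J-J)v\|\le\frac14\|Jv\|+\theta$ for all unit $v$, then the top $r$ eigenvectors $\widehat U$ of $\widehat J$ satisfy $\|(I-\widehat U\widehat U^H)J\|\le4\theta$.
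\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $\Delta=[\widehat J]_r-J$ has rank at most $2r$. Expanding $\|[\widehat J]_r-\widehat J\|_\F^2\le\|J-\widehat J\|_\F^2$ gives $\|\Delta\|_\F^2\le2\langle B+E,\Delta\rangle$, which implies the claim.

(b) Testing on the kernel of $J$ shows that all eigenvalues of $\widehat J$ after the $r$th are at most $\theta$. If $\widehat Jv=-tv$ with $t>0$ and $\|v\|=1$, then
\[
\max\{t,\|Jv\|\}\le\|(J+tI)v\|\le\tfrac14\|Jv\|+\theta,
\]
so $t\le4\theta/3$. Every unit $v$ orthogonal to $\widehat U$ therefore has $\|\widehat Jv\|\le4\theta/3$. For such $v$ the hypothesis gives $\frac34\|Jv\|\le7\theta/3$.
\end{proof}

\section{Proof of Lemma~\ref{lem:J}}\label{app:J}
\begin{proof}
We have $s_X=\sum_kx_kV_k$, where the $V_k=|v_k^Ha|^2-|v_k^Hb|^2$ are independent Laplace variables, as observed in \cite{chifu}. Thus $\E\cos(ts_X)=\det(I+t^2X^2)^{-1}$. The identity $|s|=\frac2\pi\int_0^\infty(1-\cos ts)t^{-2}dt$ gives, for every Hermitian $X$,
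\begin{equation}\label{eq:N}
\cN(X)=\frac2\pi\int_0^\infty\frac{1-\det(I+t^2X^2)^{-1}}{t^2}\,dt .
\end{equation}
For $X\ne0$ we have $s_X\neq0$ almost surely, so $\nabla\cN(X)=J(X)$. Differentiating under the integral gives the formula for $\mu_k$. When $\|X\|_\F=1$, the integrand in that formula lies between $e^{-2t^2}$ and $(1+t^2)^{-1}$. Hence $\sqrt{2/\pi}\le\mu_k\le2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:inverse}}\label{app:inverse}
\begin{proof}
\emph{Curvature of $\cN$.} Let $Z,\Delta$ be Hermitian with $\|Z\|_\F=1$, and let $\Delta_\perp$ be the component of $\Delta$ orthogonal to $Z$. We claim that, for all $\iota>0$ below an absolute constant,
\begin{equation}\label{eq:curv}
\E\big[\one\{|s_Z|\le\iota\}s_\Delta^2\big]\ge c\,\iota\,\|\Delta_\perp\|_\F^2 .
\end{equation}
By unitary invariance take $Z=\diag(x)$. Put $V_k=|a(k)|^2-|b(k)|^2$, where $a(k)$ is the $k$th entry of $a$. The moduli of the entries determine $s_Z=x\cdot V$. Averaging over their independent uniform phases gives
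\[
\E[s_\Delta^2\mid\text{moduli}]=\Big(\sum_k\Delta_{kk}V_k\Big)^2+\sum_{j\ne k}|\Delta_{jk}|^2\big(|a(j)a(k)|^2+|b(j)b(k)|^2\big).
\]
Write the diagonal of $\Delta$ as $\alpha x+\alpha'x'$, with $x'$ a unit vector orthogonal to $x$. The pair $(x\cdot V,x'\cdot V)/\sqrt2$ is isotropic and log-concave. Apply Lemma~\ref{lem:lc} and integrate over a rectangle $[-\iota,\iota]\times[-c,c]$, on which the cross term cancels. The first term then contributes at least $c\iota\alpha'^2$ to \eqref{eq:curv}.

Weighting a standard exponential variable by its own value has the effect of adding an independent copy. So, for $j\ne k$ and fresh standard exponentials $E_1,E_2$,
\[
\E\big[\one\{|s_Z|\le\iota\}|a(j)a(k)|^2\big]=\mathbb P\big(|s_Z+x_jE_1+x_kE_2|\le\iota\big)\ge c\iota .
\]
The last step restricts to $E_1+E_2\le1/20$ and applies Lemma~\ref{lem:lc} to $s_Z/\sqrt2$. Since $\|\Delta_\perp\|_\F^2=\alpha'^2+\sum_{j\ne k}|\Delta_{jk}|^2$, this proves \eqref{eq:curv}.

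\emph{Monotonicity of $J$.} Let $X,\Sigma$ be PSD with unit Frobenius norm. Put $\Delta=X-\Sigma$ and $X_t=\Sigma+t\Delta$ for $t\in[0,1]$. Then $1/\sqrt2\le\|X_t\|_\F\le1$ and $X_{1/2}\perp\Delta$. The component of $\Delta$ orthogonal to $X_t$ therefore has norm $\|\Delta\|_\F\|X_{1/2}\|_\F/\|X_t\|_\F\ge\|\Delta\|_\F/\sqrt2$. By \eqref{eq:curv},
\[
\frac d{dt}\E[\clip_\iota(s_{X_t})s_\Delta]=\frac1\iota\E\big[\one\{|s_{X_t}|\le\iota\}s_\Delta^2\big]\ge c\|\Delta\|_\F^2 .
\]
Integrating in $t$ and letting $\iota\to0$ gives $\langle J(X)-J(\Sigma),\Delta\rangle\ge c\|\Delta\|_\F^2$. Hence
\begin{equation}\label{eq:mono}
\|X-\Sigma\|_\F\le C\|J(X)-J(\Sigma)\|_\F .
\end{equation}

\emph{Inversion.} Put $\theta=\|Y-J(\Sigma)\|_\F$. If $Y=0$, then $\theta\ge1/2$ and the lemma is trivial. Otherwise the optimality condition of \eqref{eq:program} reads $Y=\beta J(X)$, where $\beta=\cN^*(Y)>0$ is the dual norm. By Lemma~\ref{lem:J}, $X$ is PSD. The same lemma gives $\cN(Z)=\langle J(Z),Z\rangle\ge\frac12\|Z\|_\F$, so $\cN^*\le2\|\cdot\|_\F$. Since $\cN^*(J(\Sigma))=1$, we get $|\beta-1|\le2\theta$. Therefore
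\[
\|J(X)-J(\Sigma)\|_\F\le\theta+|\beta-1|\,\|J(X)\|_\F\le5\theta,
\]
and \eqref{eq:mono} gives the first claim. If $\theta\le1/4$, then $\beta\ge1/2$ and $\|Xv\|\le2\|J(X)v\|\le4\|Yv\|$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
\begin{proof}
Put $s=s_X$, $s'=s_\Sigma$, $y=\sign s'$, $\Delta=X-\Sigma$, $\varrho=\gamma/\hat\gamma$ and $\phi=\phi_\tau(s)$. Then $B=\E[fW]$, where
\[
f=(1-\phi)(\sign s-y)+(\varrho-1)\phi y=\clip_\tau(s)-y\,(1-\varrho\phi).
\]
If $\sign s\ne y$, then $|s|\le|s_\Delta|$. Also $1-\phi\le|s|/\tau$. Hence
\[
|f|\le\frac{2|s|}\tau\one\{|s|\le|s_\Delta|\}+K^{-2}\one\{|s|\le\tau\}.
\]
For Hermitian $A$ with $\|A\|_\F=1$, Lemma~\ref{lem:dec} with $P=1+s_A^2\ge|s_A|$ gives
\[
|\langle B,A\rangle|\le C(\varepsilon^2/\tau+\tau/K^2)\le C\varepsilon/K .
\]
This is the first bound.

For the second, let $0<\iota\le\varepsilon$ and $f_\iota(s,s')=\clip_\tau(s)-\clip_\iota(s')(1-\varrho\phi_\tau(s))$. This function is Lipschitz and piecewise smooth. Let $f_1,f_2$ be its partial derivatives. Gaussian integration by parts gives
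\begin{align*}
\E[f_\iota aa^H]&=\E[f_\iota]I+\E[aa^H(f_1X+f_2\Sigma)],\\
\E[f_\iota bb^H]&=\E[f_\iota]I-\E[bb^H(f_1X+f_2\Sigma)] .
\end{align*}
Subtracting,
\begin{equation}\label{eq:stein}
\E[f_\iota W]=T_1X+T_2\Sigma,\qquad T_j=\E[f_j\,(aa^H+bb^H)] .
\end{equation}
Almost surely, $f_1=\tau^{-1}\one\{|s|<\tau\}(1-\varrho\clip_\iota(s')\sign s)$ and $f_2=-\iota^{-1}\one\{|s'|<\iota\}(1-\varrho\phi)$. Therefore
\begin{align*}
|f_1|&\le\tau^{-1}\big(K^{-2}\one\{|s|\le\tau\}+2\cdot\one\{|s|\le|s_\Delta|\}+\one\{|s'|\le\iota\}\big),\\
|f_2|&\le\iota^{-1}\one\{|s'|\le\iota\}\big(K^{-2}+(\iota+|s_\Delta|)/\tau\big).
\end{align*}
For a unit vector $v$, apply Lemma~\ref{lem:dec} to each term with $P=|v^Ha|^2+|v^Hb|^2$. For the last term use $|s_\Delta|\le16\varepsilon e^{|s_\Delta|/(16\varepsilon)}$. We obtain $|v^HT_jv|\le C(K^{-2}+\varepsilon/\tau)\le C/K$. The $T_j$ are Hermitian, so $\|T_j\|\le C/K$. Substitute this in \eqref{eq:stein} and let $\iota\to0$.
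\end{proof}

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
\begin{proof}
For a unit vector $v$, the variable $v^HWv=s_{vv^H}$ has the Laplace distribution. This fact and \eqref{eq:dec} give
\[
\E|\psi_1v^HW_1v|^q\le C\min\{\tau,1\}\,16^qq!
\]
for all integers $q\ge2$. By Bernstein's inequality, the quadratic form of the centered average at $v$ obeys the stated bound, except with probability $e^{-7d}$. Take a union bound over a $1/4$-net of the unit sphere of $\C^n$ with at most $9^{2n}\le e^{5d}$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on such a net.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
We may assume $m\ge d$, since otherwise $\eta_\delta\ge1$ and the bounds are trivial. Write $J=J(\Sigma)$. The constants $C$ below do not depend on $K$.

\emph{Step 1: the first two batches.} By Lemma~\ref{lem:conc} with $\tau=\infty$, except with probability $e^{-d}$ the first matrix $\widehat J$ satisfies $\|\widehat J/\gamma-J\|\le C\sqrt{d/M}$. Positive rescaling of $\widehat J$ changes neither its eigenvectors nor $\cR([\widehat J]_r)$. Lemmas~\ref{lem:J}, \ref{lem:inverse} and~\ref{lem:pert} thus show that the initial estimates obey
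\begin{equation}\label{eq:init}
\|(I-\widehat U\widehat U^H)\Sigma\|\le C\sqrt{d/M},\qquad\|X-\Sigma\|_\F\le C\sqrt{rd/M}.
\end{equation}
Given $X$, the mean of $\hat\gamma$ is $\gamma(1-2\mathbb P(\sign s_X\ne\sign s_\Sigma))$. By \eqref{eq:dis}, the probability in this expression is at most $C\|X-\Sigma\|_\F$. Hoeffding's inequality then gives, except with probability $e^{-d}$,
\begin{equation}\label{eq:gamma}
|\hat\gamma-\gamma|\le C\sqrt{rd/m}.
\end{equation}

Suppose the test in line 3 fails. For large $K$, \eqref{eq:gamma} gives $M\le9K^6rd$. Then $\sqrt{d/M}\le3K^3\eta_\delta$, and \eqref{eq:init} proves \eqref{eq:main1}.

From now on suppose the test succeeds. For large $K$, \eqref{eq:gamma} gives $M\ge K^6rd$ and $|\gamma/\hat\gamma-1|\le K^{-2}$. Moreover $\varepsilon_0<1\le\varepsilon_L<4$ and $4^L\le4m/K^3$. Hence $L\ge1$ and $N_j\ge2^{-j-2}m$ for $j\le L$. Since $\sum_jN_j\le m/2$, there are enough sensors.

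\emph{Step 2: an invariant.} Call a PSD matrix $X$ of unit Frobenius norm \emph{$\varepsilon$-accurate} if
\[
\|X-\Sigma\|_\F\le\varepsilon\qquad\text{and}\qquad\|Xv\|\le9\|\Sigma v\|+\varepsilon/\sqrt r\quad\text{for all unit }v .
\]
Suppose that $\varepsilon\le4$ and $\widehat J=J+B+E$, where for all unit $v$
\begin{equation}\label{eq:round}
\|B\|_\F\le\frac{C\varepsilon}K,\qquad
\|Bv\|\le\frac CK\Big(\|\Sigma v\|+\frac\varepsilon{\sqrt r}\Big),\qquad
\|E\|\le\frac{C\varepsilon}{K\sqrt r}.
\end{equation}
We claim that $X^+=\cR([\widehat J]_r)$ is $(\varepsilon/4)$-accurate if $K$ is large. Lemma~\ref{lem:pert}(a) gives $\|[\widehat J]_r-J\|_\F\le C\varepsilon/K\le1/4$. Lemma~\ref{lem:inverse} then gives $\|X^+-\Sigma\|_\F\le C\varepsilon/K$ and
\[
\|X^+v\|\le4\|[\widehat J]_rv\|\le4\|\widehat Jv\|\le8\|\Sigma v\|+\frac CK\Big(\|\Sigma v\|+\frac\varepsilon{\sqrt r}\Big).
\]
This proves the claim.

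\emph{Step 3: induction.} Since $M\ge K^6rd$, the initial matrix $\widehat J/\gamma$ satisfies \eqref{eq:round} with $B=0$ and $\varepsilon=4$. So the initial $X$ is $\varepsilon_L$-accurate.

Suppose $X$ is $\varepsilon_j$-accurate at the start of round $j$, and condition on the earlier batches. Lemma~\ref{lem:bias} gives the first two bounds of \eqref{eq:round} with $\varepsilon=\varepsilon_j$. The scalar weights in \eqref{eq:update} vanish outside the band and are at most $2/\hat\gamma$ in absolute value. Also
\[
\frac{2^jd}{N_j}\le\frac{4^{j+1}d}m=\frac{4\hat\gamma^2\varepsilon_j}{K^3r}.
\]
Lemma~\ref{lem:conc}, with $2^jd$ in place of $d$, now gives the third bound for $E=\widehat J-\E\widehat J$, except with probability $e^{-2^jd}$. So the next $X$ is $\varepsilon_{j-1}$-accurate. The total failure probability is at most $2e^{-d}+\sum_{j\ge1}e^{-2^jd}\le3e^{-d}\le\delta$.

\emph{Step 4: conclusion.} At the end, $\|\widehat\Sigma-\Sigma\|_\F\le\varepsilon_0\le2K^3\sqrt r\,\eta_\delta$. By \eqref{eq:round} and Lemma~\ref{lem:J}, the last $\widehat J$ satisfies the hypothesis of Lemma~\ref{lem:pert}(b) with $\theta=\varepsilon_0/\sqrt r$. Using Lemma~\ref{lem:J} again, $\|(I-\widehat U\widehat U^H)\Sigma\|\le8\varepsilon_0/\sqrt r$. As $K$ is an absolute constant, \eqref{eq:main1} follows.

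Finally, \eqref{eq:main1} gives $\|(I-\widehat U\widehat U^H)u_k\|\le\min\{1,C\eta_\delta/\lambda_k\}$ for every $k$. The standard inequality $\dist^2(\widehat U,U)\le2\|(I-\widehat U\widehat U^H)U\|_\F^2$ yields \eqref{eq:main2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We perturb all eigenvectors at random and treat the stronger half as a nuisance parameter. We then bound the information that the bits carry about each subset of the weaker half.

\subsection{The prior}
Let $c_0\in(0,1)$ be a small absolute constant. The constants $C$ here and in Appendix~\ref{app:fisher} do not depend on it. Put
\[
n'=n-r\ge n/2,\quad h=\lfloor r/2\rfloor,\quad\eta_0=c_0\min\{\eta,\lambda_{h+1}\},\quad t_k=\min\{c_0,\eta_0/\lambda_k\},\quad t_*=t_{h+1}.
\]
The $t_k$ are nondecreasing, and $\lambda_kt_k\le\eta_0$ with equality for $k\le h$. For $k>h$ we have $t_k=c_0\min\{1,\eta/\lambda_k\}$. Hence
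\begin{equation}\label{eq:T}
\Theta:=\sum_{k>h}t_k^2\ge\frac{c_0^2}2\sum_{k=1}^r\min\Big\{1,\frac{\eta^2}{\lambda_k^2}\Big\},\qquad rt_*^2\le2\Theta .
\end{equation}
Let $\Xi=[\xi_1,\dots,\xi_r]\in\C^{n'\times r}$ have independent $N(0,1)$ real and imaginary parts, and set
\[
F=\frac{\Xi\diag(t_k)}{\sqrt{2n'}},\qquad
\Sigma=\begin{bmatrix}I\\F\end{bmatrix}\diag(\lambda_k)\begin{bmatrix}I\\F\end{bmatrix}^H,\qquad
\nu=1+\frac{\|\Xi\|^2}{n'} .
\]
We always have $\|\Sigma\|_\F\ge1$, so Lemma~\ref{lem:dec} applies to $s_\Sigma$ given $\Xi$. If $\|F\|\le1$, then $\Sigma\in\mathcal S(\lambda)$. Since $r\le n'$, we have $\E\nu^2\le C$. In particular $\mathbb P(\|F\|>1)\le1/10$ for small $c_0$.

We will use three scales:
\[
\sigma=\frac{\eta_0}{\sqrt{2n'}},\qquad\varepsilon=\eta_0\sqrt r,\qquad\tau=\varepsilon\max\{t_*^2,1/r\}.
\]
Their definitions and the inequality $M\eta_0\le c_0n\sqrt r$ give
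\begin{equation}\label{eq:scales}
\frac\varepsilon r\le\tau\le\varepsilon,\quad
\frac{t_*^2}\tau\le\frac1\varepsilon,\quad
\eta_0t_*\le\tau,\quad
\frac{\sigma^2}\tau\le\varepsilon,\quad
\frac{M\sigma^2}\varepsilon\le c_0,\quad
M\varepsilon\le c_0nr .
\end{equation}

\subsection{Reduction to a smooth experiment}
Let $S\subseteq\{h+1,\dots,r\}$ be nonempty, and write $\xi_S=(\xi_k)_{k\in S}$. Let $\chi_1,\dots,\chi_m$ be independent Bernoulli$(\gamma^2)$ variables, let $\mathcal I=\{i:\chi_i=1\}$, and let $\cW=(a_i,b_i,\chi_i)_{i\le m}$.

We first replace flips by erasures. The strong data processing inequality for the binary symmetric channel states that $\MI(\xi;z_i)\le\gamma^2\MI(\xi;y_i)$ for every Markov chain $\xi\to y_i\to z_i$ \cite{polyanskiy}. Apply it conditionally on the sketching vectors and all other observations. It shows that replacing $z_i$ by $(\chi_i,\chi_iy_i)$ cannot decrease the information about $\xi_S$. Doing this for each $i$ in turn gives
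\begin{equation}\label{eq:erase}
\MI(\xi_S;z\mid\cW)\le\MI(\xi_S;y_{\mathcal I}\mid\cW).
\end{equation}

Next we replace signs by smooth observations. Put $s_i=\langle W_i,\Sigma\rangle$ and $\Phi(s)=\operatorname{arsinh}(s/\tau)$. With independent $G_i\sim N(0,1)$, define
\[
Y_i=\Phi(s_i)+G_i,\qquad\rho_i=\sqrt{s_i^2+\tau^2}=\tau\cosh\Phi(s_i),\qquad Y=(Y_i)_{i\in\mathcal I}.
\]
The conditional entropy of $y_i$ given $Y_i$ is at most the expected logarithmic loss of any predictor. Using the logistic predictor and \eqref{eq:dec}, it is at most
\[
\E\log(1+e^{-2y_iY_i})\le e^2\,\E e^{-2|\Phi(s_i)|}\le e^2\,\E[\tau^2/\rho_i^2]\le C\tau .
\]
Consequently
\begin{equation}\label{eq:smooth}
\MI(\xi_S;y_{\mathcal I}\mid\cW)\le\MI(\xi_S;Y\mid\cW)+CM\tau .
\end{equation}

Let $\zeta=[\xi_1,\dots,\xi_h]$ and $\xi_{>}=(\xi_k)_{k>h}$. Let $\pi(Y\mid\xi_>,\cW)$ be the conditional density of $Y$, with $\zeta$ integrated out. The following lemma is the core of the argument and is proved in Appendix~\ref{app:fisher}.

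\begin{lemma}\label{lem:fisher}
If $c_0$ is small enough, then $\E(\partial_x\log\pi(Y\mid\xi_>,\cW))^2\le C$ for each real coordinate $x$ of $\xi_>$.
\end{lemma}

The Gaussian logarithmic Sobolev inequality \cite[Ch.~5]{blm} states that a law $\mu$ with density $f$ relative to the standard Gaussian has relative entropy at most $\frac12\E_\mu\|\nabla\log f\|^2$. Apply it to the posterior of $\xi_S$ given $Y$, $\cW$ and the other columns of $\xi_>$. Conditioning on those independent columns can only increase the mutual information. Since $\xi_S$ has $2n'|S|$ real coordinates, Lemma~\ref{lem:fisher} gives $\MI(\xi_S;Y\mid\cW)\le Cn|S|$.

Write $\MI_k=\MI(\xi_k;z\mid\cW)$. The columns of $\Xi$ are independent, and $M\tau\le n\max\{rt_*^2,1\}$. So \eqref{eq:erase} and \eqref{eq:smooth} give
\[
\sum_{k\in S}\MI_k\le\MI(\xi_S;z\mid\cW)\le Cn\,(|S|+rt_*^2).
\]
Apply this to $S=\{k>h:t_k^2>\theta\}$ and integrate over $0<\theta<t_r^2$. Since $t_r\le1$, \eqref{eq:T} yields
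\begin{equation}\label{eq:weighted}
\sum_{k>h}t_k^2\,\MI_k\le Cn\Theta .
\end{equation}

\subsection{From information to error}
Let $P_F$ be the orthogonal projection onto the range of $\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]$, which is the principal subspace of $\Sigma$. The identity
\[
F-F'=\begin{bmatrix}-F'&I\end{bmatrix}(P_F-P_{F'})\begin{bmatrix}I\\F\end{bmatrix}
\]
shows that $\|F-F'\|_\F\le2\|P_F-P_{F'}\|_\F$ when $\|F\|,\|F'\|\le1$. Given an estimator $\widehat U$, let $\widehat F$ minimize $\|\widehat U\widehat U^H-P_{F'}\|_\F$ over $\|F'\|\le1$. On the event $\|F\|\le1$,
\begin{equation}\label{eq:graph}
\|\widehat F-F\|_\F\le4\|\widehat U\widehat U^H-P_F\|_\F\le8\dist(\widehat U,U).
\end{equation}

Let $\hat\xi_k$ be the $k$th column of $\widehat F$ multiplied by $\sqrt{2n'}/t_k$. For a small constant $c_1$, let $\mathcal E_k=\{\|\hat\xi_k-\xi_k\|^2\le c_1n'\}$. By a volume bound, every ball of squared radius $c_1n'$ in $\R^{2n'}$ has Gaussian measure at most $(2c_1)^{n'}$. The data processing inequality for the indicator of $\mathcal E_k$ therefore gives
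\[
\mathbb P(\mathcal E_k)\le\frac{\MI_k+\log2}{n'\log(1/(2c_1))}.
\]
By \eqref{eq:weighted} we can fix $c_1$ so that $\sum_{k>h}t_k^2\,\mathbb P(\mathcal E_k)\le\Theta/20$. By Markov's inequality, with probability at least $9/10$ we have $\sum_{k>h}t_k^2\one_{\mathcal E_k}\le\Theta/2$. In that case $\|\widehat F-F\|_\F^2\ge c_1\Theta/4$.

By \eqref{eq:graph}, with probability at least $4/5$ under the prior, both $\Sigma\in\mathcal S(\lambda)$ and $\dist^2(\widehat U,U)\ge c\Theta$ hold. Some fixed $\Sigma\in\mathcal S(\lambda)$ therefore incurs this error with probability at least $3/4$. Together with \eqref{eq:T}, this proves Theorem~\ref{thm:lower}. \qed

\section{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}
The idea is to offset a change in $x$ by a change in $\zeta$, chosen so that the nearly tied comparisons hardly move. We identify $\C^{n'\times h}$ with $\R^D$, where $D=2n'h$.

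\subsection{A variational bound}
Split $W_i$ into blocks $W_i^{jl}$, $j,l\in\{1,2\}$, according to $n=r+n'$. Then
\[
s_i=\sum_{k=1}^r\Big(\lambda_k(W_i^{11})_{kk}+\frac{2\lambda_kt_k}{\sqrt{2n'}}\,\mathrm{Re}\,(\xi_k^HW_i^{21})_k+\frac{\lambda_kt_k^2}{2n'}\,\xi_k^HW_i^{22}\xi_k\Big).
\]
Thus $\alpha_i:=\partial_xs_i$ does not depend on $\zeta$, and $\nabla_\zeta s_i=w_i+H_i\zeta$. Here $w_i$ consists of the first $h$ columns of $2\sigma W_i^{21}$, and $H_i$ is the symmetric operator
\[
H_iv=\frac{\eta_0}{n'}\,W_i^{22}\,v\,\diag(t_1,\dots,t_h).
\]
Given $(\xi_>,\cW)$, the density of $(\zeta,Y)$ is a constant multiple of $e^{-V}$, where
\[
V=\tfrac12\|\zeta\|_\F^2+\sum_{i\in\mathcal I}\ell_i(s_i),\qquad\ell_i(s)=\tfrac12(Y_i-\Phi(s))^2,
\]
and the constant does not depend on $x$. At $s=s_i$ we have $\ell_i'=-G_i/\rho_i$ and $|\ell_i''|\le(1+|G_i|)/\rho_i^2$.

Let $v\in\R^D$ be any function of $(Y,\xi_>,\cW)$ of polynomial growth. Let $\partial=\partial_x+\langle v,\nabla_\zeta\rangle$, where $v$ is held fixed when differentiating. Integrating over $\zeta$ shows that $\partial_x\log\pi=-\E[\partial V\mid Y,\xi_>,\cW]$. Moreover $\iint\partial^2e^{-V}d\zeta\,dY=0$. Indeed, the terms containing a $\zeta$-derivative vanish on integrating over $\zeta$, and the remaining term vanishes because the total mass does not depend on $x$. Hence
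\[
\E(\partial_x\log\pi)^2\le\E(\partial V)^2=\E\,\partial^2V .
\]
Since $\E[\ell_i'\,\partial_x^2s_i]=0$, this reads
\begin{equation}\label{eq:var}
\E(\partial_x\log\pi)^2\le\E\Big[\|v\|^2+\sum_{i\in\mathcal I}\Big(\ell_i''\,(\alpha_i+\langle w_i+H_i\zeta,v\rangle)^2+\ell_i'\,\langle H_iv,v\rangle\Big)\Big].
\end{equation}

From now on, all expectations are conditional on $\Xi$, so that the sensors are i.i.d. As $\E\nu^2\le C$, it suffices to bound the right side of \eqref{eq:var} by $C\nu^2$. For one sensor and a fixed $v\in\R^D$,
\begin{equation}\label{eq:mom}
\begin{gathered}
\E\alpha^2\le8\nu\sigma^2,\qquad\E ww^T=4\sigma^2I_D,\qquad\E\|w\|^2\le2\varepsilon^2,\qquad\|H\|\le\tau\,\frac{\|a\|^2+\|b\|^2}{n'},\\
\E\|Hv\|^2\le4\sigma^2t_*^2\|v\|^2,\qquad\E\langle H\zeta,v\rangle^2\le4\nu\sigma^2t_*^2\|v\|^2,\qquad\E\|H\zeta\|^2\le\nu t_*^2\varepsilon^2 .
\end{gathered}
\end{equation}
These follow from $\E s_A^2=2\|A\|_\F^2$, $\E(W^{22})^2=2n'I$, $\|\partial_x\Sigma\|_\F\le2\sigma\sqrt\nu$ and $\eta_0t_*\le\tau$, together with the fact that the matrix $\zeta$ has spectral norm at most $\sqrt{\nu n'}$.

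If $r=1$, there is no $\zeta$ and $\tau=\varepsilon$. By \eqref{eq:dec} and \eqref{eq:scales}, the right side of \eqref{eq:var} is then at most $CM\nu\sigma^2/\varepsilon\le C\nu$. So assume $r\ge2$. Then $h\ge r/3$ and $D\ge nr/3$.

\subsection{The choice of direction}
Put $\hat\rho_i=\tau\cosh Y_i$, so that $e^{-|G_i|}\le\hat\rho_i/\rho_i\le e^{|G_i|}$. For $0\le j\le m$, let $v_j$ attain the minimum in
\[
\Psi_j=\nu+\min_v\Big\{\|v\|^2+\sum_{i\le j}\chi_i\frac{(\alpha_i+\langle w_i,v\rangle)^2}{\hat\rho_i^2}\Big\}.
\]
The vector $v_m$ is a function of $(Y,\xi_>,\cW)$, and $\|v_m\|^2\le\sum_i\alpha_i^2/\tau^2$. We use $v=v_m$ in \eqref{eq:var}. Define also
\[
A_j=\Big(I+\sum_{i\le j}\chi_i\frac{w_iw_i^T}{\hat\rho_i^2}\Big)^{-1},\qquad
\omega_i=\frac{\|w_i\|^2}{\hat\rho_i^2+\|w_i\|^2},\qquad
\Omega_j=\sum_{i\le j}\chi_i\omega_i .
\]

Consider a step $j$ with $\chi_j=1$, and drop the index $j$ from the quantities of that sensor. Put
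\[
\beta=\alpha+\langle w,v_{j-1}\rangle,\qquad q=w^TA_{j-1}w,\qquad\Gamma=\hat\rho^2+q .
\]
The Sherman--Morrison formula gives $v_j-v_{j-1}=-\beta A_{j-1}w/\Gamma$. Together with $A_{j-1}\preceq I$, it yields
\begin{equation}\label{eq:sm}
\Psi_j=\Psi_{j-1}+\frac{\beta^2}\Gamma,\qquad
\|v_j-v_{j-1}\|^2\le\frac{\beta^2}\Gamma,\qquad
(\alpha+\langle w,v_j\rangle)^2=\frac{\beta^2\hat\rho^4}{\Gamma^2}\le\frac{\beta^2\hat\rho^2}\Gamma .
\end{equation}
Likewise $\Tr A_{j-1}-\Tr A_j\le q/\Gamma\le\omega$, so $\Tr A_j\ge D-\Omega_j$ for all $j$.

Let $\E'$ denote expectation over sensor $j$, given the earlier sensors and $\chi_j=1$. By \eqref{eq:mom}, $\E'\beta^2\le C\sigma^2\Psi_{j-1}$.

\subsection{The effect of one sensor}
Put $B_j=1$ if $\Omega_j\le D/2$, and $B_j=r^2$ otherwise. We claim that there is a polynomial $R\ge0$, with coefficients depending on the earlier sensors, such that
\begin{equation}\label{eq:Gamma}
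\frac1\Gamma\le\frac{Ce^{2|G|}R}{s^2+\varepsilon^2},\qquad\E'R\le CB_{j-1}.
\end{equation}
Note that $\Gamma\ge e^{-2|G|}(\rho^2+q)$ and $\rho^2\ge(s^2+\varepsilon^2)/r^2$. If $\Omega_{j-1}>D/2$, we can therefore take $R=r^2$.

Otherwise $\E'q=4\sigma^2\Tr A_{j-1}\ge2\sigma^2D\ge2\varepsilon^2/3$. The gradient of $q$ in $(a,b)$ has norm at most $C\sigma\|w\|(\|a\|+\|b\|)$. By the Poincar\'e inequality and Lemma~\ref{lem:poly}, the variance of $q$ is at most $C\sigma^2n\varepsilon^2\le C\varepsilon^4/r$. Take
\[
R=1+r^2(q-\E'q)^4/\varepsilon^8 .
\]
Then $\E'R\le C$ by Lemma~\ref{lem:poly}. Either $q\ge\varepsilon^2/3$ or $R\ge r^2/81$, and \eqref{eq:Gamma} holds in both cases.

The variable $G$ is independent of $(a,b)$. So for every polynomial $P\ge0$, \eqref{eq:dec}, \eqref{eq:Gamma} and Lemma~\ref{lem:poly} give
\begin{equation}\label{eq:two}
\E'\Big[e^{4|G|}\frac P{\rho^2}\Big]\le\frac{C\,\E'P}\tau,\qquad
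\E'\Big[e^{4|G|}\frac P\Gamma\Big]\le\frac{CB_{j-1}\E'P}\varepsilon .
\end{equation}

\subsection{The size of the direction}
We have $\omega\le e^{2|G|}(\|w\|^2+\varepsilon^2)/(s^2+\varepsilon^2)$, so $\E'\omega\le C\varepsilon$ by \eqref{eq:dec}. Use $e^\omega\le1+2\omega\le3$, $\Gamma\ge e^{-2|G|}\rho^2$ and the first bound in \eqref{eq:two} to get
\[
\E'[\Psi_je^{\Omega_j}]\le\Psi_{j-1}e^{\Omega_{j-1}}\big(1+C\varepsilon+C\sigma^2/\tau\big)\le\Psi_{j-1}e^{\Omega_{j-1}}(1+C\varepsilon).
\]
Nothing changes at a step with $\chi_j=0$. Hence $\E[\Psi_je^{\Omega_j}]\le\nu e^{CM\varepsilon}$. Since $M\varepsilon\le3c_0D$, this is at most $\nu e^{D/4}$ for small $c_0$. It follows that
\[
\E[B_j\Psi_j]\le\E\Psi_j+r^2e^{-D/4}\nu\le\E\Psi_j+C\nu .
\]
The second bound in \eqref{eq:two} now gives
\[
\E\Psi_j\le\E\Psi_{j-1}+\frac{C\gamma^2\sigma^2}\varepsilon\big(\E\Psi_{j-1}+C\nu\big).
\]
Since $\Psi_0=\nu$ and $M\sigma^2/\varepsilon\le1$, iterating yields
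\begin{equation}\label{eq:Psi}
\E\|v_j\|^2\le\E[B_j\Psi_j]\le C\nu,\qquad0\le j\le m .
\end{equation}

\subsection{Leaving one sensor out}
The vector $v_m$ is symmetric in the sensors. So the expected sum in \eqref{eq:var} equals $M$ times the expected term of sensor $m$, given $\chi_m=1$. Write $\bar v=v_{m-1}$, $\Delta=v_m-\bar v$, $\Psi=\Psi_{m-1}$ and $B=B_{m-1}$.

For the part with $\ell''$, \eqref{eq:sm} and \eqref{eq:Gamma} give
\[
|\ell''|\,(\alpha+\langle w+H\zeta,v_m\rangle)^2\le Ce^{4|G|}\Big(\frac{\beta^2}\Gamma+\frac{\langle H\zeta,\bar v\rangle^2}{\rho^2}+\frac{R\,\beta^2\|H\zeta\|^2}{\varepsilon^2\rho^2}\Big).
\]
By \eqref{eq:mom}, \eqref{eq:two} and Lemma~\ref{lem:poly}, the $\E'$-expectation of the right side is at most
\[
C\nu\sigma^2B\Psi\Big(\frac1\varepsilon+\frac{t_*^2}\tau\Big)\le\frac{C\nu\sigma^2B\Psi}\varepsilon .
\]

For the part with $\ell'$, we have $\E'[\ell'\langle H\bar v,\bar v\rangle]=0$, because $G$ is centered and independent of $(a,b,\bar v)$. What remains is bounded by
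\[
|\ell'|\big(2\|H\bar v\|\|\Delta\|+\|H\|\|\Delta\|^2\big)\le\frac{G^2\|H\bar v\|^2}{\rho^2}+\Big(1+|G|\,\frac{\|a\|^2+\|b\|^2}{n'}\Big)\frac{\beta^2}\Gamma .
\]
Here we used the arithmetic--geometric mean inequality, \eqref{eq:sm}, the bound on $\|H\|$ in \eqref{eq:mom}, and $\rho\ge\tau$. By \eqref{eq:two}, its $\E'$-expectation is also at most $C\sigma^2B\Psi/\varepsilon$.

Combining these bounds with \eqref{eq:Psi} and \eqref{eq:scales}, the right side of \eqref{eq:var}, given $\Xi$, is at most
\[
C\nu+\frac{CM\sigma^2}\varepsilon\,\nu\,\E[B\Psi]\le C\nu^2 .
\]
Averaging over $\Xi$ proves the lemma. \qed

\end{document}
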